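# Softmax Transformers Trained by Gradient Descent on Mirrored Traces are Turing-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers with Chain-of-Thought (CoT) can recognize every recursively enumerable language, but the accompanying guarantees of length generalization assume an idealized learner. We prove such a guarantee for gradient descent. Our model has one layer, consisting of one softmax head and two fixed token shifts. It is trained from zero by next-token prediction, with weight decay on the softmax head. The data is any finite set of suitably formatted traces that covers the branches of a program and is closed under certain token swaps. Then all but polynomially many iterates execute the program without error under greedy decoding, on inputs of every length. With the input written twice in the prompt, this yields all permutation-invariant recursively enumerable languages. One custom relative positional encoding per input alphabet yields all recursively enumerable languages, with quadratic overhead. The error-free weights can form a set of measure zero, which training reaches because it preserves a symmetry. If the attention scale is small, any initialization works after a slight extra weight decay and a final randomized rounding.

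## 1 Introduction

Chain-of-Thought (CoT) lets a fixed transformer run for as long as a problem requires. With hard attention, this suffices to simulate Turing machines (Pérez et al., 2021; Merrill & Sabharwal, 2024). Jiang et al. (2025) obtained Turing-completeness for softmax attention by simulating counter machines. A main motivation for their result was trainability, and they showed that their CoTs are learnable in the framework of X. Huang et al. (2025).

**Can training produce a Turing-complete transformer?** The learner in that framework searches all transformers that fit the data for one of nearly minimal complexity. It comes with no running time, and it says nothing about gradient descent. Xu et al. (2026) ask whether gradient-based next-token training can yield universal computation, and study the question experimentally.

There is a concrete obstacle. A softmax head stores a counter as a difference of token frequencies. After $n$ tokens, the values zero and one are $O(1/n)$ apart. Unless the learned weights cancel *exactly*, their error eventually exceeds this gap. A proof that gradient descent comes close to correct weights therefore gives only a finite range of lengths.

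**Contributions.** We prove that, after finitely many steps, gradient descent produces a single transformer that is correct at all lengths.

1. If the training traces cover the branches that a counter program uses, then all but polynomially many iterates execute it exactly (Theorem 2.3). All weights are trained together, on a nonconvex objective, with a constant step size. Sequences whose length is independent of the number of instructions suffice.
2. Consequently, every permutation-invariant recursively enumerable (r.e.) language is learnable in this way (Theorem 4.1). With a relative positional encoding (RPE), so is every r.e. language. A one-tape computation of $T$ steps on $w$ takes $O((|w|+T+1)^2)$ tokens (Theorem 5.1).
3. For programs that begin by emptying an input counter, the exact weights have measure zero. Yet for small attention scale, rounding an accurate minimizer of a slightly regularized objective gives exact weights with high probability, however the minimizer was found (Section 6).

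The model uses no Heaviside activations and no $\log n$ scaling, and its softmax head gives every position weight $\Theta(1/n)$. The results do rely on the following choices.

- The layer also sees the tokens one and four positions back, and decoding is greedy.
- We design the CoT format, and the prompt contains the input twice.
- The data includes the *mirror images* of each trace, obtained by swapping paired tokens.
- In items 1 and 2, training starts at zero and weight decay applies only to the softmax head.
- The bounds are polynomial for each fixed weight decay $\lambda$, with constants exponential in $1/\lambda^2$.
- Our RPE, like that of Jiang et al., is not a function of distance alone.

The main idea is to store a counter as the *absolute* difference between the counts of two tokens. Swapping these tokens then turns a trace into another trace of the same computation. Gradient descent preserves this symmetry, and the symmetry forces every cancellation that counting needs. Optimization is left with finitely many strict inequalities, which hold at every bounded symmetric point with small gradient.

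**Organization.** Section 2 defines the models and states the learning theorem, which Section 3 proves. Sections 4 and 5 treat the unary and the general case. Section 6 concerns arbitrary initialization, and Section 7 discusses related work.

## 2 Models for Trained CoT Transformers

### 2.1 Transformers

Let $\Gamma$ be a vocabulary of size $d$, and let $\mathbf e_a\in\mathbb R^\Gamma$ be the one-hot vector of $a$. The weights are five $d\times d$ matrices $\theta=(U_0,U_1,U_4,V,W)$, and we write $U=(U_0,U_1,U_4)$. All norms are Euclidean (Frobenius).

Fix an attention scale $\kappa\in(0,1]$, for instance $d^{-1/2}$. As in Jiang et al. (2025), an RPE is a fixed relation $\mathfrak R\subseteq\mathbb N\times\mathbb N$. On a context $x=x_1\cdots x_n$ with $n\ge5$, the transformer computes

$$
\alpha=\operatorname{softmax}\Big(\kappa W[x_n,x_j]+\mathbf 1[(j,n)\in\mathfrak R]\Big)_{j=1}^n,\qquad p(x)=\sum_{j=1}^n\alpha_j\mathbf e_{x_j},
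$$

$$
z(x)=U_0\mathbf e_{x_n}+U_1\mathbf e_{x_{n-1}}+U_4\mathbf e_{x_{n-4}}+Vp(x).\tag{1}
$$

It outputs the token with the largest logit in $z(x)$. We write $\pi(x)=\operatorname{softmax}(z(x))$.

Thus $W$ is the query–key matrix, $V$ is the value–output matrix, and $U_0$ is the residual path. The matrices $U_1,U_4$ belong to token shifts, that is, heads masked to a single offset. We call $(x_n,x_{n-1},x_{n-4})$ the *view* of $x$.

### 2.2 Counter programs and their CoTs

A *counter program* $\Pi$ has $k$ counters over $\mathbb N$ and $|\Pi|$ instructions, of three kinds.

- An *increment* adds one to a counter and has one successor.
- A *decrement* has two successors. It *succeeds* and subtracts one if its counter is positive, and otherwise it *fails*.
- A *halting* instruction accepts or rejects.

The initial instruction $q_0$ is not halting. A *branch* is an increment, or a decrement together with one of its two outcomes.

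**Tokens.** Counter $i$ has a pair of *signed tokens* $i^+,i^-$. Let $\chi_i(i^\pm)=\pm1$, and let $\chi_i$ vanish on all other tokens. Each instruction $q$ has *control tokens* $\langle q,\ell\rangle$ and $\langle q,\ell\rangle'$ for $1\le\ell\le34$. There is a padding token $\square$, and $\Gamma$ may contain further unused tokens.

The *balance* of $i$ in $x$ is $b_i(x)=\sum_j\chi_i(x_j)$. An odd balance $b$ represents the counter value $(|b|-1)/2$.

**Positions.** We divide the positions into *rounds* of 34 *slots*, so that slot $\ell$ of round $r$ is position $34(r-1)+\ell$. A *frame* consists of $C$ consecutive rounds. Our RPEs have the form

$$
\mathfrak R=\{(f(r),\,34(r-1)+20): r\in\operatorname{dom}f\}.
$$

Here the *pointer* $f$ is a partial function with $1\le f(r)\le34(r-1)$, undefined on the first round of each frame. The case without RPE is $f=\emptyset$ and $C=1$. The *weighted balance* is

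$$
\tilde b_i(x)=\sum_{j=1}^n\exp\big(\mathbf 1[(j,n)\in\mathfrak R]\big)\chi_i(x_j).
$$

It differs from $b_i(x)$ by $0$ or $\pm(e-1)$. Hence $|\tilde b_i(x)|>1/2$ whenever $b_i(x)$ is odd.

**Traces.** A *prompt* is a string in which all balances are odd and which ends with $\langle q,1\rangle\cdots\langle q,5\rangle$ in slots 1–5 of a round, for some non-halting $q$. Its *trace* is obtained by repeatedly appending the following *step*.

Suppose the current instruction $q$ acts on counter $i$, and let $s\in\{\pm1\}$ be the sign of the current balance of $i$. We complete the round according to this table, where an entry $\sigma$ stands for the token $i^\sigma$.

| Slot | **6** | 8 | 11 | 13 | 18 | **21** | 23 | 26 | 28 | 33 |
|---|---|---|---|---|---|---|---|---|---|---|
| Increment | $s$ | | $s$ | | | | | | | |
| Decrement, success | $s$ | $-s$ | | $-s$ | $-s$ | $s$ | $-s$ | | | |
| Decrement, failure | $s$ | $-s$ | | $-s$ | $-s$ | $-s$ | | $-s$ | $s$ | $s$ |

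A decrement uses the success row exactly when the weighted balance of $i$ after slot 20 has sign $s$. Each slot $\ell$ without an entry holds $\langle q,\ell\rangle$, except that the failure row uses $\langle q,\ell\rangle'$ from slot 23 on. The step ends with $\langle q',1\rangle\cdots\langle q',5\rangle$, where $q'$ is the corresponding successor. If $q'$ is halting, the trace stops at $\langle q',1\rangle$ and accepts or rejects accordingly.

We call slot 6, and slot 21 of a decrement, *probes* of $i$. Two facts about a probe can be read off the table. Its view consists of control tokens. Moreover, the balance of $i$ before it is odd, and the token to be produced has the sign of $\tilde b_i$.

**Lemma 2.1.** *An increment changes the value $c$ of its counter to $c+1$, and a decrement changes it to $\max(c-1,0)$. For a decrement of $i$ in round $r$:*

1. *If $f(r)$ is undefined, the success row is used iff $c>0$.*
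2. *If $f(r)$ is defined and $c=0$, the success row is used iff position $f(r)$ holds $i^s$.*

*Proof.* The balance starts at $s(2c+1)$. The first row adds $2s$ and the other two add $-2s$. After slot 20 of a decrement, the balance is $s(2c-1)$, which gives (1). In case (2), the weighted balance is $-s+(e-1)\chi_i(x_{f(r)})$, and $e-1>1$. ∎

**Inputs.** Each letter $a$ of the input alphabet $\Sigma$ names a counter, and we identify the letter with the token $a^+$. The prompt for $w\in\Sigma^*$ is

$$
1^+2^+\cdots k^+\;w\;\square\;w\;\square\cdots\square\;\langle q_0,1\rangle\cdots\langle q_0,5\rangle,\tag{2}
$$

with the least padding that puts $\langle q_0,1\rangle$ at the start of a frame. Counter $a$ thus starts at the number $|w|_a$ of occurrences of $a$, and the other counters start at zero. The CoT of $\Pi$ *recognizes* the set of words whose trace accepts.

### 2.3 Learnability by gradient descent

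An *example* is a pair $(x,y)$ such that $xy$ is a prefix of a trace and the token $y$ lies after the prompt.

The group $G=\{\pm1\}^k$ acts on $\Gamma$. An element $g$ swaps $i^+$ and $i^-$ when $g_i=-1$, and fixes all other tokens. It maps each trace to a trace that takes the same branches, which we call a *mirror image*.

A *training set* $D$ is a finite, nonempty, $G$-invariant multiset of examples. It *covers* a branch if it contains all examples of some step that takes this branch. We write $m=|D|$, and $N$ for an upper bound on the lengths of its contexts. For $\lambda\in(0,1]$, we run gradient descent on the regularized cross-entropy:

$$
F(\theta)=-\frac1m\sum_{(x,y)\in D}\ln\pi(x)_y+\frac\lambda2\big(\|V\|^2+\|W\|^2\big),
$$

$$
\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad0<\eta\le\lambda^2/20.
$$

The next definition follows Definition 2.2 of Jiang et al. (2025), with gradient descent as the learner. Let $D_N$ consist of all examples with context length at most $N$ from traces of input words, together with their mirror images.

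**Definition 2.2.** A language is *exactly learnable by gradient descent* with RPE $\mathfrak R$ if it is recognized by the CoT of a program for which there is an $N_0$ with the following property. For all $N\ge N_0$ and all $\kappa,\lambda,\eta$ as above, all but finitely many iterates of gradient descent on $D_N$ generate the trace of every input word.

We prove a stronger statement, which applies to every training set. Call $\theta$ *$D$-exact* if, in every trace and throughout every step whose branch $D$ covers, the correct next token is the unique maximizer of (1). This places no bound on lengths or counter values. Put

$$
B=\frac4{\lambda^2},\qquad\varepsilon=\frac{e^{-4B}}{180\,Nm^2\sqrt d}.
$$

**Theorem 2.3.** *For every program, pointer and training set $D$ as above, the number of iterates $\theta_t$ that are not $D$-exact is at most*

$$
\frac{2\ln d}{\eta\varepsilon^2}=O_\lambda\big(\eta^{-1}N^2m^4d\log d\big).
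$$

*Suppose instead that each update uses only the mirror images of one uniformly drawn example. Then an iterate drawn uniformly from the first $T$ fails to be $D$-exact with probability at most $\varepsilon^{-2}\big(\frac{\ln d}{\eta T}+\frac{650\eta}{\lambda^4}\big)$.*

**Corollary 2.4.** *The language recognized by the CoT of any program is exactly learnable by gradient descent, with the RPE of its pointer. Moreover, one can construct a training set with $m\le68\cdot2^k|\Pi|$ and $N=O(k+C)$ that covers every branch, using prompts that start at arbitrary instructions.*

*Proof.* There are finitely many branches. So for large $N$, the set $D_N$ covers every branch used on any input, and Theorem 2.3 applies.

For the second claim, take a branch of an instruction $q$ on counter $i$. Write $1^+\cdots k^+$, and add $i^+i^+$ if the branch is a success. Pad to the end of a frame and append $\langle q,1\rangle\cdots\langle q,5\rangle$. By Lemma 2.1(1), the next step takes the given branch. It has at most 34 examples, each with $2^k$ mirror images, and there are at most $2|\Pi|$ branches. ∎

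For fixed $k,C,\lambda,\eta$ and no unused tokens, the second training set gives $O(|\Pi|^5\log|\Pi|)$ inexact iterates. Traces of input words alone admit no computable bound on the length needed for coverage, since such a bound would decide whether the program ever accepts.

## 3 Exact Learning

In this section, we prove Theorem 2.3. The group $G$ acts on $\theta$ by permuting the rows and columns of all five matrices. We call $\theta$ *symmetric* if $G$ fixes it. Define the convex set

$$
K=\{\theta:\|V\|\le2/\lambda,\ \|W\|\le4/\lambda^2\}.
$$

On $K$, all entries of $V$ and $W$ lie in $[-B,B]$. The theorem will follow from a statement that does not mention the optimizer.

**Proposition 3.1.** *Every symmetric $\theta\in K$ with $\|\nabla F(\theta)\|\le\varepsilon$ is $D$-exact.*

We first show that a linear function of the view determines everything except the outcome of a probe. For an example $(x,y)$, let $A(x)=\{i^+,i^-\}$ at a probe of $i$, and $A(x)=\{y\}$ otherwise.

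**Lemma 3.2.** *There are matrices $S=(S_0,S_1,S_4)$ with $\|S\|\le9\sqrt d$ such that, for every example, the vector*

$$
u(x)=S_0\mathbf e_{x_n}+S_1\mathbf e_{x_{n-1}}+S_4\mathbf e_{x_{n-4}}
$$

*is constant on $A(x)$ and smaller by at least 1 elsewhere. In particular, $A(x)$ depends only on the view.*

*Proof.* Let $\sigma_\ell$ be the table entry in slot $\ell$, with $\sigma_\ell=0$ for a control token. When slot $\ell\ge6$ is predicted, the view consists of slots $\ell-1,\ell-2,\ell-5$. Inspection of the table shows that signed tokens are never adjacent, and that

$$
\sigma_\ell=\operatorname{sgn}(\sigma_{\ell-5}-\sigma_{\ell-2})\tag{3}
$$

at every signed slot that is not a probe. At slot 23 of a decrement, the difference in (3) is $-2s$ on success and $0$ on failure.

For a control token $a$, let $\mathrm{Next}(a)$ be the set of tokens that a step can produce directly after $a$. We set the following entries, and let all others be zero.

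- For $c\in\mathrm{Next}(a)$, put $S_0[c,a]=4$ if $c$ is signed, and $S_0[c,a]=5$ otherwise.
- If a step can produce a signed token after $a$, then $a$ determines the control token $c$ that follows it. Put $S_1[c,a]=3$.
- For each counter $i$ and signs $\sigma,\sigma'$, put $S_4[i^\sigma,i^{\sigma'}]=\sigma\sigma'$ and $S_1[i^\sigma,i^{\sigma'}]=-\sigma\sigma'$.

If $x_n$ is signed, the correct token scores 3 and every other token scores at most 1.

Suppose that $x_n$ is a control token. Tokens outside $\mathrm{Next}(x_n)$ score at most 3. A signed token $i^\sigma\in\mathrm{Next}(x_n)$ scores $4+\sigma(\sigma_{\ell-5}-\sigma_{\ell-2})$. There are four cases.

- If $\mathrm{Next}(x_n)$ is a single control token, it scores at least 5.
- At a probe, both signed tokens score 4.
- At slot 23 of a decrement, $\langle q,23\rangle'$ scores 5. On success, $i^{-s}$ scores 6 and $i^s$ scores 2. On failure, both score 4.
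- At any other signed slot, (3) gives 5 to the correct sign and 3 to the wrong one.

Finally, the columns belonging to one token contribute at most $16+16+25+9=66$ to $\|S\|^2$. ∎

The gap between the offsets 1 and 4 matters here. Slot 18 records the sign found by the first probe. It is outside the view during the second probe, where it would otherwise add a term of constant size to a signal of size $O(1/n)$. It is back in view for slot 23, where the two signs are compared.

*Proof of Proposition 3.1.* Let $\delta=9m\sqrt d\,\varepsilon=e^{-4B}/(20Nm)$.

**Step 1: Training contexts.** Differentiate $F$ in the direction that adds $S$ to $U$. The regularizer does not change, so Lemma 3.2 gives

$$
-9\sqrt d\,\varepsilon\le\frac1m\sum_{(x,y)\in D}\Big(\sum_c\pi(x)_c\,u(x)_c-u(x)_y\Big)\le-\frac1m\sum_{(x,y)\in D}\ \sum_{c\notin A(x)}\pi(x)_c.
$$

Hence every training context satisfies

$$
\sum_{c\notin A(x)}\pi(x)_c\le\delta.\tag{4}
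$$

**Step 2: Contexts of any length.** Let $x'$ be a context in a step with a covered branch. The views within a step depend only on its branch and on $s$. Since $D$ contains mirror images, some training context $x$ has the same view as $x'$. Then $A(x)=A(x')$.

By (4), some $c\in A(x)$ has $\pi(x)_c\ge1/4$. For every $c'\notin A(x)$, it follows that

$$
z(x)_c-z(x)_{c'}\ge\ln\frac1{4\delta}>4B+1.
$$

Now $z(x')-z(x)=V(p(x')-p(x))$, whose entries lie in $[-2B,2B]$. So at $x'$, the token $c$ still beats every token outside $A(x')$. This settles every slot other than the probes.

**Step 3: Exact cancellation.** Fix a counter $i$ that occurs in a covered branch, and apply the symmetry that swaps only $i^+$ and $i^-$. For every $a\notin\{i^+,i^-\}$ and $o\in\{0,1,4\}$, we get

$$
U_o[i^+,a]=U_o[i^-,a],\qquad V[i^+,a]=V[i^-,a],\qquad W[a,i^+]=W[a,i^-].
$$

We also get $V[i^+,i^+]-V[i^-,i^+]=V[i^-,i^-]-V[i^+,i^-]$. Call this number $\gamma$, and put $\Delta(x)=p(x)_{i^+}-p(x)_{i^-}$.

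At a probe of $i$, the view consists of control tokens. Therefore

$$
z(x)_{i^+}-z(x)_{i^-}=\gamma\,\Delta(x),\qquad\Delta(x)=\frac{e^{\kappa W[x_n,i^+]}}{Z}\,\tilde b_i(x),\tag{5}
$$

where $Z\le2ne^B$ is the denominator of the attention softmax. Thus $\Delta(x)$ has the sign of the correct token, and

$$
|\Delta(x)|\ge\frac{e^{-2B}}{4n}.\tag{6}
$$

It remains to show that $\gamma>0$.

**Step 4: The sign of $\gamma$.** Let $E=(\mathbf e_{i^+}-\mathbf e_{i^-})(\mathbf e_{i^+}-\mathbf e_{i^-})^\top$, so that $\|E\|=2$. Differentiating in the direction that adds $E$ to $V$ gives

$$
-2\varepsilon\le2\lambda\gamma+\frac1m\sum_{(x,y)\in D}\big(\pi(x)_{i^+}-\pi(x)_{i^-}-\chi_i(y)\big)\Delta(x).\tag{7}
$$

Suppose that $\gamma\le0$. For an example that is not a probe of $i$, the summand is at most $2\delta$, by (4) and $|\Delta(x)|\le1$.

For a probe of $i$, (5) gives $(\pi(x)_{i^+}-\pi(x)_{i^-})\Delta(x)\le0$ and $\chi_i(y)\Delta(x)=|\Delta(x)|$. By (6), its summand is at most $-e^{-2B}/(4N)\le-5m\delta$.

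The set $D$ contains at least one such probe. So the right side of (7) is at most $-3\delta<-2\varepsilon$, a contradiction. Hence $\gamma>0$. By (5) and Step 2, every probe of $i$ in a covered branch is predicted correctly. ∎

The proof gives a logit margin of $\Omega(1/n)$, so it suffices to evaluate the logits to $O(\log n)$ bits during decoding.

To analyze training, we use the following estimates, proved in Appendix A. They also hold when $F$ averages over any nonempty batch of examples.

**Lemma 3.3.**

1. *The cross-entropy term of $F$ has gradients of norm at most $\sqrt6$, $\sqrt2$ and $\sqrt2\|V\|$ with respect to $U$, $V$ and $W$, respectively.*
2. *A gradient step of size $\eta\le1/\lambda$ maps $K$ into $K$.*
3. *On $K$, we have $\|\nabla F\|^2\le65/\lambda^2$, and $\nabla^2F$ has operator norm at most $17/\lambda^2$.*
4. *If $\kappa\le\lambda/8$, then on $K$ the second derivative of $F$ in any direction $(U',V',W')$ is at least $\frac\lambda2(\|V'\|^2+\|W'\|^2)$.*

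*Proof of Theorem 2.3.* Applying $g\in G$ to both $\theta$ and $x$ permutes the logits by $g$. Since $D$ is invariant, $F(g\theta)=F(\theta)$. The action is orthogonal, so $\nabla F(g\theta)=g\nabla F(\theta)$. As $\theta_0=0$ is symmetric, every iterate is symmetric.

By Lemma 3.3, the iterates and the segments between them lie in $K$, and Taylor's theorem gives

$$
F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2.
$$

Since $F(0)=\ln d$ and $F\ge0$, at most $2\ln d/(\eta\varepsilon^2)$ iterates have gradient norm above $\varepsilon$. Proposition 3.1 applies to all the others.

In the stochastic case, each batch is $G$-invariant, so the iterates are again symmetric and in $K$. The batch gradient is unbiased. Lemma 3.3 therefore gives

$$
\mathbb E F(\theta_{t+1})\le\mathbb E F(\theta_t)-\eta\,\mathbb E\|\nabla F(\theta_t)\|^2+650\eta^2/\lambda^4.
$$

Sum over $t<T$, and apply Markov's inequality and Proposition 3.1. ∎

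## 4 Unary Case

A language is *permutation-invariant* if membership depends only on how often each letter occurs. All unary languages have this property.

**Theorem 4.1.** *Every permutation-invariant r.e. language is exactly learnable by gradient descent, in the sense of Definition 2.2, with $\mathfrak R=\emptyset$.*

*Proof.* For every r.e. set $X\subseteq\mathbb N^\Sigma$, there is a counter program that accepts exactly when its input counters start at a vector in $X$, its other counters starting at zero (Minsky, 1967; see also Jiang et al., 2025, Lemma 3.5). Let $X$ be the set of letter counts of words in the language. By Lemma 2.1(1), the CoT of this program recognizes the language. Now apply Corollary 2.4. ∎

For the halting problem coded in unary, this shows that a finite training run produces a universal computer. Permutation invariance is necessary here. Without an RPE, the logits (1) after the prompt (2) depend on $w$ only through its letter counts.

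**Example 1.** Consider $\{a^n:n\text{ is even}\}$. Let $q_0$ and $q_1$ both decrement $a$ and pass control to each other on success. On failure, $q_0$ accepts and $q_1$ rejects. The traces of $a$ and $aa$ cover all four branches. Training on these two traces and their two mirror images therefore yields a transformer that decides the parity of every $n$.

## 5 General Case

We now use the pointer to recover the order of the input and to store a tape.

Fix the tape alphabet $\Theta$ consisting of $\Sigma$, a blank and two further symbols. We consider deterministic Turing machines over $\Theta$ with one tape, whose cells are $0,1,2,\dots$. The input occupies cells $1,\dots,|w|$, and the head starts at cell 0. These machines recognize all r.e. languages, and they decide every language in $\mathsf P$ in polynomial time.

**Theorem 5.1.** *For every alphabet $\Sigma$, there is an RPE $\mathfrak R_\Sigma$ with which every r.e. language over $\Sigma$ is exactly learnable by gradient descent, in the sense of Definition 2.2. For a Turing machine $M$ as above with $|M|$ states, the following hold, with constants depending on $\Sigma$.*

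1. *If $M$ halts on $w$ in $T$ steps, the trace has $O((|w|+T+1)^2)$ tokens.*
2. *There is a training set of $O(|M|)$ examples of length $O(1)$, with prompts as in Corollary 2.4, on which all but $O_\lambda(\eta^{-1}|M|^5\log(|M|+1))$ iterates generate the trace of every input.*

*Proof.* By Theorem 2.3 and Corollary 2.4, it suffices to construct a program of size $O(|M|)$ whose CoT simulates $M$ within the bound in (1). The number of counters, the frame length and the pointer must depend only on $\Sigma$.

**Counters.** Let $\Xi=\Theta\times\{0,1\}$, where the second component marks the head. We use one counter for each element of $\Sigma$ and of $\Xi$. There are two more. Counter 1 is used to detect the start of a row, as defined below. An idle counter is incremented in every round in which the program has nothing else to do.

**Queries.** Suppose counter $i$ is zero. A *query for $i$* consists of two consecutive decrements of $i$, in rounds where $f$ has the same value or is undefined in both. We call this value the *target*. The answer is yes if either decrement succeeds.

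The first decrement reverses the sign of the balance. So by Lemma 2.1, the answer is yes iff the target exists and holds $i^+$ or $i^-$. The counter remains zero.

**The relative positional encoding.** A frame consists of a first round, then $1+|\Sigma|+3|\Xi|$ queries, then a last round. The pointer is undefined in the first and last rounds. The program *writes* $\xi\in\Xi$ by decrementing the empty counter $\xi$ in the last round. This puts $\xi^+$ or $\xi^-$ in slot 6 of that round.

Number the frames from 1. Frame $u^2+v$, where $0\le v\le2u$, is said to be in *row* $u$ and *column* $v$. In row 1 there are no targets. For $u\ge2$, the queries and their targets are as follows.

- There is one query for counter 1. It has target 1 if $v=0$.
- There is one query for each $a\in\Sigma$. It has target $k+v$ if $v\ge1$.
- There is one query for each $\xi\in\Xi$ and each $h\in\{-1,0,1\}$. Its target is slot 6 of the last round of the frame in row $u-1$ and column $v+h$, if that column exists.

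In the remaining cases there is no target. All targets precede the current frame, so this defines a pointer.

By (2), the first query tells the program whether a new row has begun. The second group returns $w_v$ for $1\le v\le|w|$, and no letter for $v=|w|+1$. The third group returns the symbols written in the three neighboring columns of the previous row. A missing symbol is read as an unmarked blank. All answers are available before the frame writes.

**Phase I: Emptying the input counters.** The program empties the counters in $\Sigma$ one after another. It uses the first round of each frame for this, and idles in the other rounds. This takes $|w|+|\Sigma|$ frames. From then on, all counters other than the idle one are zero, and the program performs all queries. It waits for the start of a row.

**Phase II: Loading the input.** The program writes a marked blank in column 0. In the following columns it copies the input letters, until it first finds no letter. It fills the rest of the row with blanks. If the next row begins before the end of the input has been seen, it repeats this phase. The phase succeeds once $2u\ge|w|+1$. Hence some row $u=O(|w|+1)$ holds the initial tape of $M$.

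**Phase III: Simulating the machine.** At the start of each row, the finite control holds the state of $M$ and the marked symbol of the previous row. If this state is halting, the program accepts or rejects accordingly.

Otherwise, these data determine the next transition. The new content of cell $v$ is determined by this transition and the old contents of cells $v-1,v,v+1$. The program writes it in column $v$ and remembers the newly marked symbol. Each row has two more columns than the one before, so the head always fits.

**Complexity.** Each transition takes one row. The first $u$ rows contain fewer than $34C(u+1)^2$ tokens, which gives (1). The finite control stores a state of $M$ and a number of bits that depends only on $\Sigma$. Hence the program has $O(|M|)$ instructions. ∎

In particular, every language in $\mathsf P$ has a CoT of polynomial length that is exactly learnable in this way.

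## 6 Arbitrary Initialization

We first confirm that approximate convergence alone cannot give the results above.

Say that a program *starts by emptying* $a\in\Sigma$ if $q_0$ decrements $a$, and its success branch returns to $q_0$ through a fixed sequence of increments of other counters. We require that these executions of $q_0$ fall in rounds without a pointer. The programs of Section 5 have this form. Those of Section 4 acquire it if we first move one input to a fresh counter.

**Proposition 6.1.** *If a program starts by emptying an input counter, then the weights that generate the traces of all inputs form a set of Lebesgue measure zero. If $\theta_0$ is drawn from a density on $K$, then almost surely no iterate of gradient descent with $\eta\le\lambda^2/20$ belongs to this set.*

*Proof.* On input $a^n$, consider slot 21 in the $n$th and the $(n+1)$st execution of $q_0$. The two contexts have the same view, and the correct tokens are $a^+$ and $a^-$, respectively.

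As $n\to\infty$, the token frequencies of both contexts converge to the same limit. So the two values of $z_{a^+}-z_{a^-}$ have a common limit, which must be zero. This equation determines $U_0[a^+,\langle q_0,20\rangle]$ as a continuous function of the other weights, proving the first claim.

By Lemma 3.3, a gradient step maps $K$ into $K$ and has an invertible Jacobian there. Preimages in $K$ of null sets are therefore null. Take the union over all iterates. ∎

Rounding to finite precision removes this obstacle. Let

$$
\mu=\frac{\varepsilon^2}{8\ln d},\qquad F_\mu=F+\frac\mu2\|U\|^2,
$$

and let $h$ be the largest power of two with $h\le\varepsilon\lambda^2/(120d)$. To *round* $\theta$, draw a single $\zeta$ uniformly from $[0,h)$ and replace every weight $\omega$ by $h\lfloor(\omega+\zeta)/h\rfloor$. For fixed $\lambda$, both $1/\mu$ and $1/h$ are polynomial in $d,m,N$.

**Theorem 6.2.** *Assume $\kappa\le\lambda/8$. If $\theta\in K$ and $F_\mu(\theta)\le\min F_\mu+\beta$, then the rounding of $\theta$ is $D$-exact with probability at least $1-\frac{3d}h\sqrt{2\beta/\mu}$. Moreover, from any initialization, gradient descent on $F_\mu$ with $\eta\le\lambda^2/20$ enters $K$. Each further step then multiplies $F_\mu-\min F_\mu$ by at most $1-\eta\mu$.*

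For $\kappa=d^{-1/2}$, the assumption reads $d\ge64/\lambda^2$. It can be met by adding unused tokens.

*Proof.* The function $F_\mu$ is coercive, so it has a minimizer $\theta^*$. Stationarity and Lemma 3.3(1) show that every minimizer has $\|V^*\|\le\sqrt2/\lambda$ and $\|W^*\|\le2/\lambda^2$. Thus $K$ contains the ball of radius $1/2$ around it.

By Lemma 3.3(4) and $\mu\le\lambda/2$, the function $F_\mu$ is $\mu$-strongly convex on $K$. So $\theta^*$ is unique. Since $F_\mu$ is $G$-invariant, $\theta^*$ is symmetric. Furthermore, $F_\mu(\theta^*)\le F_\mu(0)=\ln d$ gives

$$
\|\nabla F(\theta^*)\|=\mu\|U^*\|\le\sqrt{2\mu\ln d}=\varepsilon/2.
$$

For every $\zeta$, the rounding of $\theta^*$ is symmetric, because equal weights are rounded equally. There are $5d^2$ weights, so it lies within $3dh\le\varepsilon\lambda^2/40$ of $\theta^*$. It therefore belongs to $K$, and by Lemma 3.3(3) the gradient of $F$ there has norm at most $\varepsilon$. By Proposition 3.1, it is $D$-exact.

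Strong convexity gives $\|\theta-\theta^*\|\le\sqrt{2\beta/\mu}$. Two numbers $\omega,\omega'$ are rounded differently with probability at most $|\omega-\omega'|/h$. By a union bound, the roundings of $\theta$ and $\theta^*$ differ with probability at most $3d\|\theta-\theta^*\|/h$. This proves the first claim.

For the second, the recurrences (8) in Appendix A give $\limsup\|V_t\|\le\sqrt2/\lambda$ and then $\limsup\|W_t\|\le2/\lambda^2$. So the iterates enter $K$, and they stay there. On $K$, each step decreases $F_\mu$ by at least $\frac\eta2\|\nabla F_\mu\|^2$. By strong convexity, this is at least $\eta\mu(F_\mu-\min F_\mu)$. ∎

## 7 Concluding remarks

**Related work.** The closest work is that of Jiang et al. (2025). From it we take the simulation of counter machines by token counts, and the use of a task-independent RPE for general languages. Kraus et al. (2026) give a linear-time simulation with a growing vocabulary, again for an idealized learner. Yang et al. (2026) prove that the counting language C-RASP, on which this line of work builds, has no computable length generalization bound. That result concerns a whole class of programs, and so it is compatible with our choice of one learnable CoT per machine. The softmax simulations of Brösamle & Eckstein (2026) and Yin & Gao (2026) construct their weights by hand.

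Y. Huang et al. (2025) prove that gradient descent teaches one-layer transformers CoTs for state tracking, with generalization over a finite range of lengths. Malach (2024) and Joshi et al. (2025) study the learnability of time-bounded computations from CoT data. Back de Luca et al. (2025) learn instructions exactly on inputs of fixed size, using ensembles of infinitely wide networks. We know of no published proof that gradient descent yields one transformer that executes a universal machine at all lengths.

Several of our tools are known. Equivariance of training has been used for lower bounds (Abbe & Boix-Adserà, 2022), and D'Angelo et al. (2026) show that it preserves token symmetries in attention models. Step 1 of Proposition 3.1 is the perceptron argument (Novikoff, 1962). Writing successive tapes into the CoT appears in Hou et al. (2025), and retrieving memory by relative position appears in Li & Wang (2025). Proposition 6.1 is close in spirit to the volume bounds of Zhu & Chiang (2026). Theorem 2.3 shows that even zero volume need not prevent exact learning.

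**Future work.** It remains open whether the token shifts can be removed when training on traces, and whether the guarantee extends to deep transformers with feedforward layers. Our constants are far too large to predict practical training times, and we have not run experiments. It would be useful to measure whether mirrored traces improve length generalization in larger models.

## A Additional material on Section 3

*Proof of Lemma 3.3.* It suffices to treat one example $(x,y)$, since all bounds survive averaging. As a function of $z$, the cross-entropy has gradient $\pi-\mathbf e_y$, of norm at most $\sqrt2$. Its Hessian $H=\operatorname{diag}(\pi)-\pi\pi^\top$ satisfies $0\preceq H\preceq I$.

Let dots denote derivatives in a direction $\theta'=(U',V',W')$. Let $\omega$ be row $x_n$ of $W'$, and let $\bar\omega$ and $\nu\le\|W'\|^2$ be its mean and variance under $p$. The entry $p_a$ is proportional to $e^{\kappa W[x_n,a]}$ times a nonnegative number independent of $\theta$. Hence

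$$
\dot p_a=\kappa p_a(\omega_a-\bar\omega),\qquad\ddot p_a=\kappa^2p_a\big((\omega_a-\bar\omega)^2-\nu\big).
$$

This gives $\|\dot p\|\le\kappa\|W'\|$ and $\|\ddot p\|\le2\kappa^2\|W'\|^2$. By (1),

$$
\|\dot z\|\le\sqrt3\|U'\|+\|V'\|+\|V\|\|W'\|,\qquad\ddot z=2V'\dot p+V\ddot p.
$$

The first of these proves (1).

By (1), a step with $\eta\lambda\le1$ satisfies

$$
\|V_{t+1}\|\le(1-\eta\lambda)\|V_t\|+\sqrt2\,\eta,\qquad\|W_{t+1}\|\le(1-\eta\lambda)\|W_t\|+\sqrt2\,\eta\|V_t\|.\tag{8}
$$

This proves (2). Also by (1), on $K$ we have

$$
\|\nabla F\|^2\le6+(\sqrt2+2)^2+(2\sqrt2+4)^2/\lambda^2\le65/\lambda^2.
$$

Finally, put $\rho=\|V'\|^2+\|W'\|^2$. Then

$$
\ddot F=\dot z^\top H\dot z+(\pi-\mathbf e_y)^\top\ddot z+\lambda\rho.
$$

On $K$, the first term lies between $0$ and $(4+4/\lambda^2)\|\theta'\|^2$. The second has absolute value at most $\sqrt2(\kappa+4\kappa^2/\lambda)\rho$.

For $\kappa\le1$, this last bound is at most $8\rho/\lambda$. So $|\ddot F|\le17\|\theta'\|^2/\lambda^2$, which completes (3). For $\kappa\le\lambda/8$, it is at most $\lambda\rho/2$, which proves (4). ∎
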